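# Parallel Minimization of Convex Losses with Tight Hessian-based Round Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex loss in $N$ sequential rounds, with $Q$ stochastic gradient queries per round. We ask how far large batches can reduce the number of rounds when the dimension is unbounded. For general Lipschitz or smooth losses, batches can only remove gradient noise. A dimension-free speedup is known for piecewise linear losses, but its optimal rate has remained open. This paper bounds the number of rounds by the cube root of a PAC-Bayesian complexity, which combines the distance to a solution with its stability under Gaussian noise. For losses whose Hessian has bounded trace, we determine the minimax error for every $N$ and $Q$ up to absolute constants. Its optimization term decays as $N^{-3}$, compared with $N^{-2}$ for accelerated methods. No such gain is possible under any Schatten norm of order $p>1$. For a maximum of polynomially many affine functions, we show that $\Theta(\epsilon^{-2/3})$ rounds are necessary and sufficient for error $\epsilon$, improving the known $\tilde O(1/\epsilon)$. One algorithm, with no line search, gives both speedups.

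## 1 Introduction

Gradients at many points can be computed at once, so the time to train a model is often set by the number of sequential rounds. Nemirovski [20] initiated the study of how small this number can be for convex losses. The case closest to large-scale learning is the one in which the dimension $d$ is far larger than the number of rounds.

Most results in this regime are negative. With polynomially many queries per round, Lipschitz losses still need about $\epsilon^{-2}$ rounds, and smooth losses need about $\epsilon^{-1/2}$ [2, 3, 10, 23]. The general speedups [3, 6, 12, 14] carry a power of $d$. Diakonikolas and Guzmán [11] found the first nonsmooth class with an essentially dimension-free speedup: a maximum of polynomially many affine functions can be minimized in $\tilde O(1/\epsilon)$ rounds. This leaves two questions. What is the optimal number of rounds for that class? Which curvature conditions let a smooth loss be minimized faster than by acceleration?

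Our starting point is the analysis of fine-tuning by Ju, Li, and Zhang [15]. They add Gaussian noise of variance $\sigma^2$ to a model at displacement $v$ from its initialization. The loss rises by about $\sigma^2$ times the trace of the Hessian, while the KL divergence from the prior is $\|v\|^2/(2\sigma^2)$. Balancing these terms gives a generalization bound in terms of the trace and the distance. We show that the same balance determines parallel complexity. Take $\sigma$ as large as the loss tolerates; the number of rounds is then the cube root of the KL divergence divided by $\log Q$.

| Class of losses | Known rounds | This paper |
|---|---|---|
| Maximum of $M$ affine functions | $\tilde O(1/\epsilon)$ for polynomial $M$ [11] | $\Theta\big((\log M/\log Q)^{1/3}\epsilon^{-2/3}\big)$ |
| Hessian trace at most $\tau$ | $O(\sqrt{\tau/\epsilon})$ [17] | $\Theta\big((\tau/(\epsilon\log Q))^{1/3}\big)$ |
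| Hessian Schatten-$p$ norm at most $L$, $p>1$ | $O(\sqrt{L/\epsilon})$ [17] | $\Theta(\sqrt{L/\epsilon})$ |

*Table 1: Rounds needed for error $\epsilon$ in unbounded dimension, with unit gradient and distance bounds. Here $Q$ and $M$ are at least fixed polynomials in the other parameters. Each entry is truncated to $[1,\epsilon^{-2}]$. Section 2 has the exact conditions.*

To state the main result, let $G^2$ bound the second moment of the stochastic gradients, and let $R$ bound the distance to a minimizer. Let $L$ and $\tau$ bound the spectral norm and the trace of the Hessian. Apart from the trivial cap $LR^2$, the minimax error is of order

$$
\frac{GR}{\sqrt{NQ}}+\min\left\{\frac{GR}{\sqrt N},\ \frac{LR^2}{N^2},\ \frac{\tau R^2}{N^3\log\big(e+Q\tau^2R^2/(G^2N^5)\big)}\right\}. \tag{1}
$$

The last term is new, and its logarithm appears in both the upper and the lower bound. In particular, the optimal statistical error for $B$ samples takes $\Theta(B^{1/6})$ rounds, whereas accelerated mini-batch SGD takes $B^{1/4}$ [9, 17].

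Next, we turn to piecewise linear losses. The same algorithm, together with a polyhedral version of the same hard instance, settles their parallel complexity. Here the lower bound holds for exact values and subgradients, even when there are more queries per round than affine pieces.

### 1.1 Related work

Duchi, Bartlett, and Wainwright [12] use randomized smoothing to obtain $O(d^{1/4}/\epsilon)$ rounds. Bubeck et al. [3] improve this to $\tilde O(d^{1/3}\epsilon^{-2/3})$, by reweighting one Gaussian batch to estimate gradients throughout a ball. Carmon et al. [6] combine reweighting with ball acceleration [5] and make the total number of queries nearly optimal. Jambulapati, Sidford, and Tian [14] reduce the computational depth.

The observation that the smoothing bias only matters at a minimizer is due to Diakonikolas and Guzmán [11]. Chakrabarty et al. [8] exploit the small bias of $\ell_\infty$-Lipschitz functions. We expect that inserting these observations into the analysis of [6] would give our upper bounds up to logarithmic factors. Our algorithm removes those factors and attains the exact dependence on $Q$.

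The algorithm uses the gradient estimator of [3, 6] and dual averaging [22]. It draws on gradient sliding [18] and on the damped momentum steps of [4]. Its new component is a stopping rule under which every interrupted round lowers a potential by a fixed amount.

Similar exponents occur under other forms of access. The rate $\epsilon^{-2/3}$ arises for a maximum of losses when each loss can be queried separately [7]. Karmarkar, O'Carroll, and Sidford [16] apply ball acceleration to parallel binary classification. Liu et al. [19] obtain a cube-root rate for quadratics with bounded trace. Our losses are general convex functions given by a black box.

Our lower bounds use a chain of hidden directions, following [20]. Shielding the chain from distant queries by a "wall" comes from [3], and masking gradients at random comes from [1]. Our nested smoothing is related to the prefix softmax construction of [13]. The difference is that each link of our chain carries its own multiple of the wall. This permits a wall that is polyhedral, or whose Hessian is negligible in every Schatten norm of order above one.

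**Organization.** Section 2 gives the setup, the results, and an outline of the proofs. Section 3 derives consequences, and Section 4 lists open questions. Appendix A contains the full proofs.

## 2 Hessian-based Round Complexity Bounds for Convex Losses

We first define the query model. We then give an upper bound in terms of noise stability, followed by the matching minimax rates and the main steps of the proofs.

### 2.1 Problem setup

Let $f:\mathbb R^d\to\mathbb R$ be convex, with infimum $f^\star$. The initialization is the origin. A query at $x\in\mathbb R^d$ returns a random vector $O$, drawn with fresh randomness, such that

$$\mathbb E\,O\in\partial f(x),\qquad \mathbb E\|O\|^2\le G^2 .$$

In particular, $f$ is $G$-Lipschitz. An algorithm runs for at most $N$ rounds. In each round it submits at most $Q$ queries, which may depend on earlier answers and on internal randomness. As in [3, 6], queries may lie anywhere in $\mathbb R^d$.

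We study three classes. Each contains losses of every dimension, and each loss has a minimizer of norm at most $R$.

- $\mathcal F_{\rm tr}(L,\tau)$, for $0<L\le\tau$: $f$ is $C^2$, with $\nabla^2f\preceq LI$ and $\operatorname{tr}\nabla^2 f\le\tau$ everywhere.
- $\mathcal F_p(L)$, for $p>1$: $f$ is $C^2$, and the eigenvalues of $\nabla^2f$ have $\ell_p$ norm at most $L$ everywhere.
- $\mathcal F_{\max}(M)$: $f$ is a maximum of at most $M$ affine functions with slopes of norm at most $G$.

The minimax error $\mathcal E(\mathcal F)$ is the infimum of the $\epsilon$ for which some algorithm outputs $w$ with $f(w)-f^\star\le\epsilon$ with probability at least $0.99$, for every $f\in\mathcal F$ and every admissible oracle.

**Notations.** The vector $g$ is standard Gaussian. We write

$$f_\sigma(x)=\mathbb E f(x+\sigma g),\qquad \Delta_v(\sigma)=f_\sigma(v)-f^\star .$$

Thus $\Delta_v$ measures the noise stability of the point $v$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

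### 2.2 Upper bounds using noise stability

One Gaussian batch around a point $y$ estimates $\nabla f_\sigma$ throughout the ball of radius $\sigma\sqrt\Lambda$ around $y$, at the price of a factor $e^\Lambda$ in the second moment. A larger $\sigma$ therefore lets one round cover more ground. Our first theorem says that the noise stability of a single point determines how large $\sigma$ can be.

**Theorem 2.1.** *Let $\Lambda>0$ and $\sigma=R/\sqrt{N^3\Lambda}$. Suppose that $\epsilon\ge GRe^{\Lambda/2}/\sqrt{NQ}$, and that some $v$ with $\|v\|\le R$ satisfies*

$$\Delta_v(s\sigma)\le s^2\epsilon\quad\text{for all }s\ge1. \tag{2}$$

*Then Algorithm 1 uses at most $N$ rounds of at most $Q$ queries. With probability at least $0.99$, its output satisfies $f(w)-f^\star\lesssim\epsilon$.*

When $\|v\|=R$, the KL divergence between $\mathcal N(v,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ equals $N^3\Lambda/2$. This is the cube-root relation described in the introduction.

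---

**Algorithm 1: Accelerated dual averaging with reweighted batches**

**Input:** $N,Q,R,\Lambda,\epsilon$.

**Parameters:** Set $K=\lceil N/2\rceil$, $r=50R/\sqrt N$, $\theta_k=3/(k+2)$, and $\sigma_k=\theta_kr/\sqrt\Lambda$. Set $a_k=\alpha k(k+1)$, with $\alpha$ chosen so that $\sum_{k\le K}a_k=R^2/(c_1\epsilon)$, where $c_1=108\cdot50^2$.

Start from $w=z=0$ and $A=0$. For each stage $k=1,\dots,K$, set $\eta=a_k/Q$ and $q=Q$, and repeat the following round until $q=0$.

1. Let $y=(1-\theta_k)w+\theta_kz$. Draw independent standard Gaussians $g_1,\dots,g_q$. Query all the points $y+\sigma_kg_t$, obtaining $O_1,\dots,O_q$.
2. Set $S_1=0$. For $t=1,2,\dots$, compute
$$W_t=\max\Big\{1,\ \max_{s\le t}\|S_s\|/r\Big\},\qquad u_t=z-S_t/W_t,\qquad b_t=\theta_k(u_t-z)/\sigma_k,$$
$$\hat g_t=\exp\big(\langle g_t,b_t\rangle-\|b_t\|^2/2\big)\,O_t,\qquad S_{t+1}=S_t+\eta\hat g_t .$$
Stop at the first index $T$ with $\|S_{T+1}\|>2r$ (an *overflow*) or $T=q$. Discard the remaining answers.
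3. Update, in this order,
$$w\leftarrow\frac{Aw+\eta\sum_{t\le T}u_t}{A+\eta T},\qquad A\leftarrow A+\eta T,\qquad z\leftarrow z-\tfrac12S_{T+1},\qquad q\leftarrow q-T .$$

**Output:** $w$, after stage $K$ or after $N$ rounds, whichever comes first.

---

### 2.3 Matching lower bounds for smooth and piecewise linear losses

The next theorem shows that Algorithm 1, together with the two standard methods, is optimal for every batch size. It also shows that the speedup disappears as soon as the trace is replaced by a weaker Schatten norm.

**Theorem 2.2.** *Let $N,Q\ge1$ and $\ell=\log\big(e+Q\tau^2R^2/(G^2N^5)\big)$. Then*

$$\mathcal E(\mathcal F_{\rm tr}(L,\tau))\asymp\min\left\{LR^2,\ \frac{GR}{\sqrt{NQ}}+\min\Big\{\frac{GR}{\sqrt N},\frac{LR^2}{N^2},\frac{\tau R^2}{N^3\ell}\Big\}\right\}.$$

*For every $p>1$, with constants that do not depend on $p$,*

$$\mathcal E(\mathcal F_p(L))\asymp\min\left\{LR^2,\ \frac{GR}{\sqrt{NQ}}+\min\Big\{\frac{GR}{\sqrt N},\frac{LR^2}{N^2}\Big\}\right\}.$$

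A piecewise linear loss has no useful Hessian, but Gaussian noise raises it by at most $\sigma G\sqrt{2\log M}$. This estimate also leads to the exact rate.

**Theorem 2.3.** *There is an absolute constant $C$ such that, whenever $Q\ge N^3$ and $M\ge CN^{10}\log^2(2Q)$,*

$$\mathcal E(\mathcal F_{\max}(M))\asymp GR\cdot\min\left\{\frac1{\sqrt N},\ \frac1{N^{3/2}}\sqrt{\frac{\log M}{\log(2Q)}}\right\}.$$

*The lower bound holds for every $Q\ge1$, even if each query returns the exact value and a subgradient.*

### 2.4 Proof overview

A round of Algorithm 1 either completes a stage or overflows. The first lemma is a regret inequality with an extra negative term for each overflow.

**Lemma 2.4.** *In every round and for every $v$, with $z^+=z-S_{T+1}/2$,*

$$\eta\sum_{t\le T}\langle\hat g_t,u_t-v\rangle\le\|z-v\|^2-\|z^+-v\|^2+\frac{\eta^2}2\sum_{t\le T}\|\hat g_t\|^2-\frac{r^2}2\,\mathbf 1\{\text{overflow}\}.$$

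The inequality holds for comparators far outside the ball, so it telescopes across rounds. The total available potential is $O(R^2)$, which pays for only $O(R^2/r^2)=O(N)$ overflows.

For the lower bounds, let $n=3N$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Given a fixed positive convex function $\omega$, the wall, define

$$h_0(x)=-2n,\qquad h_i(x)=-\langle\xi_i,x\rangle+(n+1-i)\,\omega(x)\quad(1\le i\le n).$$

Let $\psi(u)=u$ for $u\ge0$. For $u<0$, let $\psi(u)=\tanh u$ in the smooth case and $\psi(u)=0$ in the piecewise linear case. Combine the pieces by

$$F_n=h_n,\qquad F_i=F_{i+1}+\psi(h_i-F_{i+1}),\qquad F=F_0. \tag{3}$$

A distant query has larger random correlations with the hidden vectors. It also raises the wall, which favors the earlier pieces. The second effect outweighs the first, so a round reveals only a constant number of hidden vectors on average.

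**Lemma 2.5.** *Suppose each query is independently answered with probability $\pi$, by the value and the least-norm subgradient of $F$, and otherwise reveals nothing. Let $\lambda^2=4\log(16\max\{1,\pi Q\})$, and suppose $\omega(x)\ge\lambda\|x\|/\sqrt d$ for all $x$. Then the output $\hat x$ of any algorithm with $N$ rounds of $Q$ queries satisfies $F(\hat x)\ge-n$ with probability at least $2/3$.*

For the walls we use, the minimum of $F$ is $-2n$ with high probability. Theorem 2.2 uses a smooth wall, and Theorem 2.3 uses a polyhedral one.

## 3 Consequences

### 3.1 The largest useful batch size

Fix a total budget of $B=NQ$ gradients. By Theorem 2.2, the statistical error $O(GR/\sqrt B)$ is attainable on $\mathcal F_{\rm tr}(L,\tau)$ exactly when, up to constants,

$$N\gtrsim\min\Big\{B,\ \big(LR\sqrt B/G\big)^{1/2},\ \big(\tau R\sqrt B/G\big)^{1/3}\Big\}.$$

To obtain the third term, put $X=Q\tau^2R^2/(G^2N^5)$. The last term of (1) equals $(GR/\sqrt B)\sqrt X/\log(e+X)$, so the requirement is $X\lesssim1$.

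For fixed $G,R,L,\tau$, the batch size can therefore grow to $B^{5/6}$ and no further. The upper bound applies, for example, to logistic regression with features of norm at most one, where $G=1$ and $\tau=1/4$ in every dimension.

### 3.2 Layer-wise Hessian distances

Split the coordinates into layers. Suppose the Hessian block of layer $i$ has trace at most $\tau_i$ everywhere, and a minimizer satisfies $\|v_i\|\le R_i$. Let

$$\mathcal H=\sum_i\sqrt{\tau_i}\,R_i ,$$

which has the form of the trace-based measure of Ju, Li, and Zhang [15]. Substitute $x_i=\gamma_ix_i'$ with $\gamma_i^2=R_i/\sqrt{\tau_i}$. In the new variables, both the Hessian trace and the squared distance are at most $\mathcal H$. Theorem 2.1 with $\Lambda=1$ and Proposition A.2(c) give error

$$O\Big(\frac{\mathcal H^2}{N^3}+\frac{G\sqrt{\mathcal H}\,\max_i\gamma_i}{\sqrt{NQ}}\Big).$$

### 3.3 General Lipschitz losses

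At a minimizer of any loss in dimension $d$, we have $\Delta_v(\sigma)\le\sigma G\sqrt d$. Theorem 2.1 with $\Lambda=1$ then gives error $\epsilon\le GR$ using

$$N=O\big(d^{1/3}(GR/\epsilon)^{2/3}\big)\text{ rounds}\qquad\text{and}\qquad O\big(N+G^2R^2/\epsilon^2\big)\text{ queries}.$$

These are the query bounds of [6] with all logarithmic factors removed.

## 4 Conclusion

This paper determined the dimension-free parallel complexity of two classes of convex losses: those with bounded Hessian trace and those with few affine pieces. In both cases, the answer comes from balancing noise stability against distance from initialization. The averaging over the noise is essential. Our smooth hard instance has zero Hessian at its minimizer, so the Hessian at that point alone cannot replace condition (2). Our bounds count rounds of queries; the inner loop of Algorithm 1 is sequential arithmetic, and we have not optimized the constants.

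Two questions remain. First, what is the optimal rate when the Hessian eigenvalues are bounded in $\ell_p$ for some $p<1$? Second, our hard instances are not generalized linear models. Can logistic or hinge losses be minimized with fewer rounds of gradient queries than Theorem 2.1 provides?

## A Proofs

We use two known rates. By Markov's inequality, each also holds with probability $0.99$ after enlarging the constant.

**Theorem A.1** ([21], [17]). *Let $f$ be convex, with a minimizer of norm at most $R$. Projected SGD with $N$ queries has expected error $O(GR/\sqrt N)$. If $\nabla f$ is $L$-Lipschitz, accelerated SGD with $N$ unbiased gradient estimates of variance at most $\nu^2$ has expected error $O(LR^2/N^2+\nu R/\sqrt N)$.*

Averaging a batch gives $\nu^2=G^2/Q$. We also need some standard facts about Gaussian perturbations.

**Proposition A.2.**

*(a) For $0<\sigma\le\sigma'$, the function $f_\sigma$ is convex and differentiable, and $f\le f_\sigma\le f_{\sigma'}$.*

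*(b) Let $O$ be the answer at $y+\sigma g$, and let $b$ be fixed. Then $\hat g=\exp(\langle g,b\rangle-\|b\|^2/2)\,O$ satisfies $\mathbb E\hat g=\nabla f_\sigma(y+\sigma b)$ and $\mathbb E\|\hat g\|^2\le G^2e^{\|b\|^2}$.*

*(c) The difference $f_\sigma(v)-f(v)$ is at most $\sigma G\sqrt d$. It is at most $\tau\sigma^2/2$ on $\mathcal F_{\rm tr}(L,\tau)$, and at most $\sigma G\sqrt{2\log M}$ on $\mathcal F_{\max}(M)$.*

*Proof.* In (a), the first two properties hold for the Gaussian convolution of any convex Lipschitz function, and the inequalities follow from Jensen's inequality.

For (b), $f$ is differentiable almost everywhere, so $\mathbb E[O\mid g]=\nabla f(y+\sigma g)$ almost surely. The exponential weight is the density of $\mathcal N(b,I)$ with respect to $\mathcal N(0,I)$, and its second moment is $e^{\|b\|^2}$.

For (c), the first bound follows from $\mathbb E\|g\|\le\sqrt d$. The second follows from Gaussian integration by parts, which gives $\frac{d}{d\sigma}f_\sigma(v)=\sigma\,\mathbb E\operatorname{tr}\nabla^2f(v+\sigma g)$. For the third, if the slopes are $\beta_j$, then $f(v+\sigma g)\le f(v)+\sigma\max_j\langle\beta_j,g\rangle$. The expectation of this maximum is at most $G\sqrt{2\log M}$. ∎

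### A.1 Proof of Theorem 2.1

We analyze the algorithm without the cap of $N$ rounds, and show that the cap is rarely reached. Let $J$ be the number of overflows. A round without overflow ends a stage, so there are at most $K+J$ rounds. Exactly $Q$ answers are processed in each stage.

Write $A_k=\sum_{j\le k}a_j=\alpha k(k+1)(k+2)/3$, so that $\theta_k=a_k/A_k$.

First, consider one round of stage $k$. Put $\phi=f_{\sigma_k}$, $\theta=\theta_k$, and

$$x_t=(1-\theta)w+\theta u_t=y+\sigma_kb_t .$$

By convexity,

$$\phi(x_t)\le(1-\theta)\phi(w)+\theta\phi(v)+\theta\langle\nabla\phi(x_t),u_t-v\rangle. \tag{4}$$

The updated values $A^+$ and $w^+$ satisfy

$$A^+w^+=\Big(A-\eta T\,\frac{1-\theta}\theta\Big)w+\frac\eta\theta\sum_{t\le T}x_t .$$

The coefficients sum to $A^+$. They are nonnegative, because $A\ge A_{k-1}$, $\eta T\le a_k$, and $(1-\theta)/\theta=A_{k-1}/a_k$. Jensen's inequality and (4) give

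$$A^+\big(\phi(w^+)-f^\star\big)\le A\big(\phi(w)-f^\star\big)+\eta T\Delta_v(\sigma_k)+\eta\sum_{t\le T}\langle\nabla\phi(x_t),u_t-v\rangle .$$

Define the potential $\Phi=A(\phi(w)-f^\star)+\|z-v\|^2$. By Lemma 2.4,

$$\Phi^+-\Phi+\frac{r^2}2\mathbf 1\{\text{overflow}\}\le\eta T\Delta_v(\sigma_k)+\frac{\eta^2}2\sum_{t\le T}\|\hat g_t\|^2+\eta\sum_{t\le T}\langle\nabla\phi(x_t)-\hat g_t,u_t-v\rangle. \tag{5}$$

Next, we sum (5) over all rounds. Initially $\Phi\le R^2$. Moving to a new stage cannot increase $\Phi$, by Proposition A.2(a).

List the $KQ$ processed answers in order. Whether an answer is processed, and the associated values of $y$, $u_t$, and $b_t$, are determined by the previously processed pairs $(g,O)$. Also, $\|u_t-z\|\le r$ implies $\|b_t\|^2\le\Lambda$. By Proposition A.2(b), each $\hat g_t$ has conditional mean $\nabla\phi(x_t)$ and conditional second moment at most $G^2e^\Lambda$. The last terms of (5) are therefore martingale differences, and

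$$A_K\,\mathbb E[f(w)-f^\star]+\frac{r^2}2\,\mathbb EJ\le R^2+\sum_{k\le K}a_k\Delta_v(\sigma_k)+\frac{G^2e^\Lambda}{2Q}\sum_{k\le K}a_k^2. \tag{6}$$

Since $A_K\ge\alpha K^3/3$ and $K\ge N/2$,

$$\sum_ka_k\theta_k^2\le9\alpha K\le\frac{108A_K}{N^2},\qquad\sum_ka_k^2\le\theta_KA_K^2\le\frac{6A_K^2}N .$$

We have $\sigma_k/\sigma=50N\theta_k\ge1$. By (2), the second term on the right of (6) is at most $c_1\epsilon A_K=R^2$. By the assumption on $\epsilon$, the third term is at most $3A_K^2\epsilon^2/R^2\le R^2$.

Both terms on the left of (6) are nonnegative. Hence $\mathbb EJ\le6N/2500$ and $\mathbb E[f(w)-f^\star]\le3c_1\epsilon$. Markov's inequality gives

$$\Pr[J>N/2]\le0.0048,\qquad\Pr[f(w)-f^\star>600c_1\epsilon]\le0.005 .$$

If $J\le N/2$, then $K+J\le N$, and the cap has no effect. ∎

### A.2 Proof of Theorem 2.2

**Upper bounds.** Outputting the origin has error at most $LR^2/2$. Together with Theorem A.1, this gives all the upper bounds except the one involving $\tau$.

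For that one, put $E_s=GR/\sqrt{NQ}$, $E_0=\tau R^2/N^3$, and $X=(E_0/E_s)^2$, so that $\ell=\log(e+X)$. By Proposition A.2(c), Theorem 2.1 applies at a minimizer with

$$\Lambda=\ell/2,\qquad\epsilon=E_0/\ell+E_s(e+X)^{1/4}.$$

If $X\le1$, the last term is $O(E_s)$. If $X>1$, it equals $E_0(e+X)^{1/4}/\sqrt X=O(E_0/\ell)$.

**Properties of the hard instance.** For both choices of $\psi$, the map $(s,t)\mapsto t+\psi(s-t)$ is convex and nondecreasing in each argument. Hence $F$ is convex. We also have $\max\{u,-1\}\le\psi(u)\le\max\{u,0\}$, with equality for $u\ge0$. Induction in (3) gives

$$F_i\le\max_{k\ge i}h_k,\qquad F\ge h_i-i,\qquad F_i=h_i\ \text{ wherever }h_i\ge F_{i+1}. \tag{7}$$

The following claim is used for both lower bounds.

**Claim A.3.** *In the setting of Lemma 2.5, suppose $d\ge100\lambda^2n^3$. Let $v=8n\sum_i\xi_i$, and suppose $\omega(v)\le2$ whenever $\|v\|\le10n^{3/2}$. For $\epsilon>0$, define*

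$$f(x)=\frac\epsilon n\,F\big(10n^{3/2}x/R\big).$$

*For every algorithm, there is a choice of $\xi_1,\dots,\xi_n$ for which $f$ has a minimizer of norm at most $R$, and the algorithm has error at least $\epsilon$ with probability at least $1/2$.*

*Proof.* By Hoeffding's inequality, $|\langle\xi_i,\xi_k\rangle|\le1/(2n)$ for all $i\ne k$, except with probability $n^2e^{-d/(8n^2)}<0.1$. On this event, $4n\le\langle\xi_i,v\rangle\le12n$ for every $i$, so $\|v\|^2\le96n^3$.

It follows that $h_i(v)\le-4n+2n=h_0$ for all $i\ge1$. By (7), $F(v)=-2n=\min F$.

Lemma 2.5 shows that this event and the event $F(\hat x)-\min F\ge n$ hold together with probability more than $1/2$. Averaging over the $\xi_i$ and rescaling proves the claim. ∎

**The smooth wall.** Use the smooth $\psi$, which is $C^2$ and satisfies $0\le\psi''\le2\psi'$ and $\psi'\le1$. Take $d\ge100\lambda^2n^3$ and

$$\omega(x)=\sqrt{1+\lambda^2\|x\|^2/d}.$$

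The hypotheses of Lemma 2.5 and Claim A.3 hold. Moreover, $\|\nabla h_i\|\le1+n\lambda/\sqrt d\le2$ and $0\preceq\nabla^2h_i\preceq(n\lambda^2/d)I$.

Write $\mu_i=\psi'(h_i-F_{i+1})$ and $D_i=\nabla h_i-\nabla F_{i+1}$. Then

$$\nabla F_i=\mu_i\nabla h_i+(1-\mu_i)\nabla F_{i+1},$$
$$\nabla^2F_i=\mu_i\nabla^2h_i+(1-\mu_i)\nabla^2F_{i+1}+\psi''(h_i-F_{i+1})\,D_iD_i^\top .$$

The first identity gives $\|\nabla F_i\|\le2$. The rank-one term in the second therefore has trace at most $32\mu_i$. By downward induction on $i$,

$$\nabla^2F=H_1+H_2,\qquad0\preceq H_1\preceq\frac{n\lambda^2}dI,\qquad H_2\succeq0,\qquad\operatorname{tr}H_2\le32 .$$

Note that $n\lambda^2\ge12\log16>32$. After the rescaling in Claim A.3, with $\|\cdot\|_{S_p}$ denoting the Schatten norm,

$$\|\nabla f\|\le\frac{20\epsilon\sqrt n}R,\qquad\operatorname{tr}\nabla^2f\le\frac{200\epsilon n^3\lambda^2}{R^2},\qquad\|\nabla^2f\|_{S_p}\le\frac{100\epsilon n^2}{R^2}\Big(32+\frac{n\lambda^2}{d^{1-1/p}}\Big). \tag{8}$$

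In particular, the spectral norm of the Hessian is at most $3300\epsilon n^2/R^2$.

**The trace class.** For a small absolute constant $c$, set

$$\epsilon=c\min\Big\{\frac{GR}{\sqrt N},\frac{LR^2}{N^2},\frac{E_0}\ell\Big\},\qquad\pi=\frac{400\epsilon^2n}{G^2R^2}\le1 .$$

Let the oracle return $\nabla f(x)/\pi$ with probability $\pi$, and zero otherwise. It is unbiased, and by (8) its second moment is at most $G^2$. Its answers can be simulated from those in Lemma 2.5.

We have $\pi Q=1200\epsilon^2/E_s^2\le1200c^2X\le X$, and hence $\lambda^2\le16\ell$. For small $c$, (8) shows that $f\in\mathcal F_{\rm tr}(L,\tau)$. Claim A.3 gives $\mathcal E\ge\epsilon$.

**The Schatten classes.** Take $\pi=1$ and $\epsilon=c\min\{GR/\sqrt N,\ LR^2/N^2\}$. Since $p>1$, we can choose $d$ so large that $n\lambda^2\le d^{1-1/p}$. Then (8) shows that $f\in\mathcal F_p(L)$, and Claim A.3 again gives $\mathcal E\ge\epsilon$.

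**The statistical term.** This is the usual two-point argument. Let $\delta=\min\{LR^2,E_s\}/4$, and consider the one-dimensional losses

$$f_\pm(x)=\delta\sqrt{1+x^2/R^2}\mp\frac{\delta x}{2R}.$$

Their minimizers are $\pm R/\sqrt3$, and $f_\pm''\le L$, so they belong to both classes. If $\pm x\le0$, then $x$ has error at least $(1-\sqrt3/2)\delta>\delta/8$ for $f_\pm$.

Let the oracle return the derivative of the first term minus $G\zeta/2$, where $\zeta$ is a random sign with mean $\pm\delta/(GR)$. This oracle is unbiased and bounded by $G$. The KL divergence between the two laws of $NQ$ such signs is at most $3NQ\delta^2/(GR)^2\le3/16$. By Pinsker's inequality, every algorithm has error above $\delta/8$ with probability at least $1/3$ on one of the two losses.

The larger of this bound and the preceding bound for each class is of the order claimed. ∎

### A.3 Proof of Theorem 2.3

**Upper bound.** The term $GR/\sqrt N$ comes from Theorem A.1. For the other term, take $\Lambda=\frac16\log(2Q)$. By Proposition A.2(c), Theorem 2.1 applies with

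$$\epsilon=\frac{GR\sqrt{2\log M}}{N^{3/2}\sqrt\Lambda}+\frac{GR\,(2Q)^{1/12}}{\sqrt{NQ}}.$$

Since $Q^{1/3}\ge N$, the second term is $O(GRN^{-3/2}Q^{-1/12})$. This is at most a constant times the first.

**Lower bound.** Take $\pi=1$, so that $\lambda^2=4\log(16Q)$. Use the piecewise linear $\psi$, for which $F=\max_ih_i$.

Let $m=\lfloor\log_5\sqrt M\rfloor$, $P=\lceil256\lambda^2n^4\rceil$, and $d=Pm$. Split the coordinates into $P$ blocks of size $m$. In each block, choose a $1/2$-net of the unit sphere with at most $5^m$ points. Let $U$ be the union of these nets, and define

$$\omega(x)=1+\frac{2\lambda}{\sqrt m}\max_{u\in U}\langle u,x\rangle .$$

Some block of $x$ has norm at least $\|x\|/\sqrt P$, and a net point recovers at least half of that norm. Hence $\omega(x)\ge1+\lambda\|x\|/\sqrt d$.

Each coordinate of $v=8n\sum_i\xi_i$ has magnitude at most $8n^2/\sqrt d$. Hence $\omega(v)\le1+16\lambda n^2/\sqrt d\le2$. Since also $d\ge100\lambda^2n^3$, Claim A.3 applies.

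The number of affine pieces is at most

$$1+nP5^m\le258\lambda^2n^5\sqrt M\le M,$$

where the last step uses the assumption on $M$. After rescaling, every slope has norm at most

$$\frac{10\epsilon\sqrt n}R\Big(1+\frac{2n\lambda}{\sqrt m}\Big).$$

This is at most $G$ for $\epsilon=\frac{GR}{40}\min\{n^{-1/2},\ \sqrt m/(\lambda n^{3/2})\}$. Since $n=3N$, $m\asymp\log M$, and $\lambda^2\asymp\log(2Q)$, the lower bound follows. ∎

### A.4 Proof of Lemma 2.4

Write $S=S_{T+1}$. We have

$$\|z-v\|^2-\|z^+-v\|^2=\langle S,z-v\rangle-\tfrac14\|S\|^2 .$$

Use $u_t=z-S_t/W_t$, the bound $W_t\ge1$, and the identity $2\eta\langle\hat g_t,S_t\rangle=\|S_{t+1}\|^2-\|S_t\|^2-\eta^2\|\hat g_t\|^2$. These give

$$\eta\sum_{t\le T}\langle\hat g_t,u_t-v\rangle\le\langle S,z-v\rangle+\frac{\eta^2}2\sum_{t\le T}\|\hat g_t\|^2-\frac Z2,\qquad Z=\sum_{t\le T}\frac{\|S_{t+1}\|^2-\|S_t\|^2}{W_t}.$$

It remains to show that $Z\ge\|S\|^2/2+r^2\mathbf 1\{\text{overflow}\}$.

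Summation by parts gives

$$Z=\frac{\|S\|^2}{W_T}+\sum_{t=2}^T\|S_t\|^2\Big(\frac1{W_{t-1}}-\frac1{W_t}\Big).$$

If $W_t=W_{t-1}$, the $t$-th summand is zero. If $W_t>W_{t-1}$, then $\|S_t\|=rW_t$, so the summand is at least $r^2(W_t-W_{t-1})$. Since $W_1=1$,

$$Z-\frac{\|S\|^2}2\ge\|S\|^2\,\frac{2-W_T}{2W_T}+r^2(W_T-1).$$

The stopping rule ensures $1\le W_T\le2$, so the right side is nonnegative. At an overflow, $\|S\|^2>4r^2$, and the right side is at least $r^2(2-W_T)+r^2(W_T-1)=r^2$. ∎

### A.5 Proof of Lemma 2.5

Let $F^{(j)}$ be defined by the recursion (3) started from $F_j=h_j$. It depends only on $\xi_1,\dots,\xi_j$. By (7) and continuity, we have the following locality property: if $h_j(x)>h_k(x)$ for all $k>j$, then $F$ and all the $F^{(k)}$ with $k\ge j$ coincide in a neighborhood of $x$.

**Progress of the algorithm.** Set $j_0=0$, and suppose $j_{t-1}<n$. For each answered query $x$ of round $t$, let $j(x)$ be the largest maximizer of $h_k(x)$ over $k>j_{t-1}$. Let $j_t$ be the maximum of $j_{t-1}+1$ and all these $j(x)$. By locality, the answers of round $t$ are those of $F^{(j_t)}$.

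Define the jump $\kappa_t=j_t-j_{t-1}-1\ge0$. If $\kappa_t\ge1$, some answered query $x$ of round $t$ has $h_{j_t}(x)\ge h_{j_{t-1}+1}(x)$. This means that

$$\langle\xi_{j_{t-1}+1}-\xi_{j_t},x\rangle\ge\kappa_t\,\omega(x). \tag{9}$$

If $j_t=n$ for some $t\le N$, set all later jumps, including $\kappa_{N+1}$, to zero. Otherwise set $\kappa_{N+1}=n-j_N$. In the latter case, (7) shows that $F(\hat x)<-n$ forces $h_{j_N+1}(\hat x)<0$. This means that

$$\langle\xi_{j_N+1},\hat x\rangle>\kappa_{N+1}\,\omega(\hat x). \tag{10}$$

In both cases, the vector $\kappa=(\kappa_1,\dots,\kappa_{N+1})$ determines the indices $j_t$, and its sum satisfies $|\kappa|\ge n-N=2N$.

**The probability of a fixed jump vector.** Fix a possible value of $\kappa$, and with it the indices $j_t$. Consider a simulated run with the same internal randomness and the same answering coins, in which round $t$ is answered using $F^{(j_t)}$. Stop the simulation once $j_t=n$. On the event that the true jump vector is $\kappa$, the two runs agree up to that point, by induction on $t$.

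Let $\mathcal G_t$ be the $\sigma$-field generated by the internal randomness, the coins of the first $t$ rounds, and $\xi_1,\dots,\xi_{j_t}$. The simulated queries of round $t$ are $\mathcal G_{t-1}$-measurable. The coins of round $t$ and the two hidden vectors in (9) are independent of each other and of $\mathcal G_{t-1}$.

Suppose $\kappa_t\ge1$. The event that some answered simulated query of round $t$ satisfies (9) belongs to $\mathcal G_t$. The query $x=0$ cannot satisfy (9), because $\omega>0$. For the other queries, we use $\omega(x)\ge\lambda\|x\|/\sqrt d$ and Hoeffding's inequality. The conditional probability of the event given $\mathcal G_{t-1}$ is then at most

$$\pi Q\exp(-\kappa_t^2\lambda^2/4)\le16^{-\kappa_t}.$$

Similarly, if $\kappa_{N+1}\ge1$, the simulated output satisfies (10) with probability at most $\exp(-\kappa_{N+1}^2\lambda^2/2)\le16^{-\kappa_{N+1}}$ given $\mathcal G_N$. Multiplying these conditional bounds gives

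$$\Pr\big[F(\hat x)<-n\text{ and the jump vector is }\kappa\big]\le16^{-|\kappa|}.$$

**Summing over jump vectors.** Finally,

$$\Pr[F(\hat x)<-n]\le\sum_{|\kappa|\ge2N}16^{-|\kappa|}\le2^{-2N}\sum_{\kappa\in\mathbb Z_{\ge0}^{N+1}}8^{-|\kappa|}=4^{-N}\Big(\frac87\Big)^{N+1}\le\frac{16}{49}<\frac13 .$$

This proves the lemma. ∎
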